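\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\EP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Breg}{\mathbf{D}}
\newcommand{\bsb}{\boldsymbol}
\newcommand{\W}{{\boldsymbol{W}}}
\newcommand{\V}{{\boldsymbol{V}}}
\newcommand{\Y}{{\boldsymbol{Y}}}
\newcommand{\I}{{\boldsymbol{I}}}
\newcommand{\y}{{\boldsymbol{y}}}
\newcommand{\x}{{\boldsymbol{x}}}
\newcommand{\z}{{\boldsymbol{z}}}
\newcommand{\s}{{\boldsymbol{s}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bth}{{\boldsymbol{\theta}}}

\title{Indirect Gaussian Graph Learning under Independence:\\ The Optimal Graph Is Almost Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
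\maketitle

\begin{abstract}
This paper asks which graph minimizes the indirect Gaussian graph learning criterion of She, Tang and Zhang when the variables are $m$ independent fair coins. For each of their classification losses, with small tuning parameters and a large or infinite sample, every global minimizer joins all but $O(m^{3/2}\log m)$ pairs of variables. Its eigenvalues obey an explicit law given by the binary entropy function. In high-dimensional Ising models, under the usual order of penalty, the average degree diverges as the sample grows. On a fixed data set, the degeneracy of the minimizer is determined exactly by the sign rank of the data matrix. The iterative algorithm, in contrast, can return the correct empty graph on the same data.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic requirement on a graph learning criterion is that it should favor the empty graph when the variables are independent and the sample is large. The graphical lasso \citep{friedman2008} meets it even on binary data, where it was used by \cite{banerjee2008} and where its target was studied by \cite{loh2013}. So do node-wise logistic regression \citep{ravikumar2010}, pseudo-likelihood \citep{hofling2009} and latent copula methods \citep{fan2017}.

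\cite{she2016} proposed indirect Gaussian graph learning (iGGL), which needs no joint distribution. The user supplies marginal losses, and these are coupled through an auxiliary matrix that is optimized together with a precision matrix $\W$. With the Bernoulli deviance, the method performed as well as pseudo-likelihood on Ising data. Their theory bounds the sum of two terms, a Bregman divergence from a postulated truth and a trace term of unspecified sign. It does not identify the graph that the criterion prefers, and to our knowledge no later work does, even for independent variables.

Optimizing over latent variables, in place of integrating them out, is known to be hazardous \citep{little1983}. In binary mixed models, related approximations \citep{breslow1993,lee1996} bias the variance components \citep{breslow1995}. But a bias in scale does no harm to a graph. For independent fair coins the population criterion is invariant under a sign change of any one variable, so a unique minimizer would have to be diagonal.

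We show that this symmetry is broken, and that the optimal graph is \textbf{almost complete}. We also determine the exponential growth rates of the eigenvalues and the distance from the diagonal matrices, with exact leading constants. The effect is not confined to large samples or to coins: for the Bernoulli deviance and explicit tuning parameters, no global minimizer has more than $17$ isolated nodes, whatever the data.

Several ideas from elsewhere enter the proofs. That a heavily weighted classification loss acts like a hard margin is familiar from \cite{rosset2003}. We use the count of orthants met by a subspace due to \cite{wendel1962} and \cite{cover1965}. \cite{burgisser2010} give the distribution of the margin of an isotropic random configuration in one dimension at a time; we need to optimize over all configurations and in all dimensions at once. The step that forces nearly all pairs to be joined is a lower bound on inverse margins by ratios of principal minors, which we derive from the reverse Sauer inequality \citep{bollobas1989,bollobas1995}. Finally, the log-determinant is a well-known surrogate for rank \citep{fazel2003}. In iGGL it turns out to recover the sign rank \citep{paturi1986} exactly.

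Section \ref{sec:method} sets up the criterion and treats isolated nodes. Section \ref{sec:algorithm} examines the iterative algorithm. Section \ref{sec:theory} contains the main results, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

We use the following notation. For a symmetric matrix, $\sigma_1\ge\sigma_2\ge\cdots$ are its eigenvalues, $\|\cdot\|_2$ is its spectral norm and $\|\cdot\|_1$ is the sum of its absolute entries. The graph of $\W$ joins $j\ne k$ if $w_{jk}\neq0$. Its degrees are $d_k$ and their average is $\bar d(\W)$. Logarithms are natural. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the loss and may change from line to line.

\section{Indirect Dependency Learning on Binary Data}\label{sec:method}

\subsection{The profiled criterion}

Let $\Y\in\{\pm1\}^{n\times m}$, and let the marginal loss be $l(\theta,y)=\ell(y\theta)$, with $\ell:\real\to[0,\infty)$ continuous and nonincreasing. Write $\bar l(\bsb\Theta)=\sum_{i,k}\ell(y_{ik}\theta_{ik})$. We take the mean term to be zero, as is appropriate for balanced variables. For $\phi>0$ and $\lambda\ge0$, the $\ell_1$-penalized criterion of \cite{she2016} is
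\begin{equation}\label{raw}
\phi^{-1}\bar l\big(\bsb C(\I-\phi\W)^{1/2}\big)+\frac12Tr\{\bsb C\W\bsb C^T\}-\frac n2\log\det\W+\frac n2\lambda\|\W\|_1,
\end{equation}
minimized over $\bsb C\in\real^{n\times m}$ and $\bsb0\prec\W\preceq\I/\phi$. The parameter $\phi$ is meant to be sufficiently small. The suggested value is about $10^{-3}$ for variables of unit variance.

The minimization over $\bsb C$ separates by rows. Put
\begin{equation}\label{G}
G_\W(\y)=\min_{\z\in\real^m}\Big\{\frac2\phi\sum_{k=1}^m\ell(y_k\theta_k)+\z^T\W\z:\ \bth=(\I-\phi\W)^{1/2}\z\Big\}.
\end{equation}
Up to the factor $n/2$, the profile of \eqref{raw} is
\begin{equation}\label{F}
F(\W)=\EE_\mu G_\W(\y)-\log\det\W+\lambda\|\W\|_1,
\end{equation}
where $\mu$ is the empirical distribution of the rows. We allow $\mu$ to be any distribution on $\{\pm1\}^m$, so that \eqref{F} also covers the population criterion. Since $F$ is continuous and diverges as $\W$ becomes singular, its minimum is attained. Throughout, $\hat\W$ denotes an \emph{arbitrary} global minimizer.

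\subsection{Examples of margin losses}

\begin{definition}\label{def:margin}
We call $\ell$ a margin loss if there are $A\ge1$ and $\phi_0\in(0,1)$ such that every $\phi\le\phi_0$ admits a scale $\tau=\tau_\phi\in[1,\phi^{-1/2}]$ with
\[
\ell(\tau)\le A\phi,\qquad \ell(\tau/2)\ge\sqrt\phi/A .
\]
\end{definition}

All four losses proposed for binary data by \cite{she2016} qualify, as do their positive multiples.

\paragraph*{Losses with an exponential tail.} For the Bernoulli deviance $\ell(t)=\log(1+e^{-t})$, take $\tau=\log(1/\phi)$ and $A=2$. For the Savage loss $(1+e^{2t})^{-2}$, take $\tau=\frac14\log(1/\phi)$ and $A=4$.

\paragraph*{Losses that reach zero.} The Huberized hinge loss and the Lorenz loss vanish for $t\ge1$ and are positive for $t<1$. Take $\tau=1$.

\medskip
Whenever $\tau$ appears, $\phi\le\phi_0$ is understood. The effective amount of regularization will be
\[
\varepsilon=\max\{\lambda,\phi\}/\tau^2 .
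\]

\subsection{Isolated nodes}

A nonincreasing loss lets a latent score $\theta_k$ move away from zero for free, while the log-determinant rewards scores that are nearly collinear. A group of $18$ variables has enough freedom to profit from this.

\begin{theorem}\label{th:isolated}
Let $w$ minimize \eqref{F} for $m=1$, a problem that does not depend on $\mu$. If
\begin{equation}\label{small}
w(\phi+18\lambda)\le4\times10^{-5},
\end{equation}
then for every $m$ and every $\mu$, the graph of $\hat\W$ has at most $17$ isolated nodes. For a margin loss, \eqref{small} holds when $\phi\le c$ and $\lambda\le c\tau^2$. For the Bernoulli deviance multiplied by any $\gamma\ge1$, it holds when $\phi\le10^{-3}$ and $\lambda\le10^{-4}$.
\end{theorem}

Thus for $m\ge18$ independent variables, $\phi=10^{-3}$ and any sequence $\lambda_n\to0$, the Bernoulli criterion eventually rejects the empty graph on every sample.

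\section{Iterative GGL under Independence}\label{sec:algorithm}

Let $\mathrm{gl}(\bsb S)$ denote the graphical lasso solution, which minimizes $Tr\{\bsb S\W\}-\log\det\W+\lambda\|\W\|_1$ for $\lambda>0$. The iGGL algorithm starts from $\bsb\Xi^{[0]}=\Y$ and some $\W^{[0]}$, and repeats
\begin{gather*}
\bsb\Theta^{[t]}=\bsb\Xi^{[t]}(\I-\phi\W^{[t]}),\qquad
\bsb\Xi^{[t+1]}=\bsb\Theta^{[t]}-\nabla\bar l(\bsb\Theta^{[t]}),\\
\W^{[t+1]}=\mathrm{gl}\big((\bsb\Xi^{[t+1]})^T\bsb\Xi^{[t+1]}/n\big).
\end{gather*}
It need not come near $\hat\W$. The following simple case shows what it can do instead.

\begin{theorem}\label{th:alg}
Let $\ell$ be the Huberized hinge loss with its default parameter, so that $\ell$ is differentiable and $\ell(t)=(1-t)^2/2$ on $[0,1]$. Suppose that $\W^{[0]}$ and $\widetilde\W=\mathrm{gl}(\Y^T\Y/n)$ are diagonally dominant, with diagonal entries in $(0,1/(2\phi)]$. Then $\W^{[t]}=\widetilde\W$ for all $t\ge1$.
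\end{theorem}

\section{Statistical Analysis}\label{sec:theory}

In this section $\ell$ is a margin loss. Define
\[
h(x)=\begin{cases}\log2+x\log x+(1-x)\log(1-x),&0\le x\le1/2,\\0,&1/2\le x\le1.\end{cases}
\]
As in \cite{she2016}, discrepancy is measured by the Bregman divergence
$\Breg(\W_1,\W_2)=Tr\{\W_2^{-1}\W_1\}-\log\det(\W_2^{-1}\W_1)-m$.

\begin{theorem}\label{th:main}
Let $m\ge3$, $K\ge\log m$ and $\Delta=(mK\log m)^{1/2}\le m/2$. Assume that $\mu(\y)\ge e^{-K}2^{-m}$ for all $\y$, that $\lambda\le2^{-m}\tau^2$, and that $\phi\le e^{-Cm}$. Then
\begin{enumerate}
\item[(i)] $\bar d(\hat\W)=m-O(\Delta)$;
\item[(ii)] $\log\{\tau^2\sigma_j(\hat\W)\}=m\,h(j/m)+O(\Delta)$ for $1\le j\le m-\Delta$;
\item[(iii)] the minimum of $\Breg(\hat\W,\W)$ over diagonal $\W\succ\bsb0$ equals
\[
\Big(\frac{\log2}2+\frac14\Big)m^2+O(m\Delta).
\]
\end{enumerate}
\end{theorem}

For the population criterion of independent fair coins, $\Delta=\sqrt m\log m$. The same holds for a large sample.

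\begin{corollary}\label{cor}
Let the entries of $\Y$ be independent fair signs, with $m\ge3$ and $n\ge6\cdot4^m\log m$. Take $\lambda=\{6(\log m)/n\}^{1/2}$ and $\phi\le e^{-Cm}$. With probability at least $1-2/m$, the graphical lasso gives the empty graph, whereas every $\hat\W$ joins all but $O(m^{3/2}\log m)$ pairs. On the same event, for the loss of Theorem \ref{th:alg} and $\W^{[0]}=\I$, the iGGL algorithm gives the empty graph.
\end{corollary}

By (iii), the false edges are not a small perturbation of a diagonal matrix. For the Bernoulli deviance $\tau\to\infty$ as $\phi\to0$, so Theorem \ref{th:main} applies to \emph{any} fixed $\lambda$ once $\phi$ is small enough. An Ising model $\mu(\y)\propto\exp(\sum_{j<k}J_{jk}y_jy_k)$ satisfies the lower bound on $\mu$ whenever $K\ge2\sum_{j<k}|J_{jk}|$. Its optimal graph therefore has density tending to one if $\sum_{j<k}|J_{jk}|=o(m/\log m)$.

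The proof compares $G_\W$ with the hard-margin cost at $\V=\tau^2\W$,
\begin{equation}\label{Q}
Q_\V(\y)=\min\{\x^T\V\x:\ y_kx_k\ge1\text{ for all }k\}.
\end{equation}
This is the inverse squared margin of the labeling $\y$ for the kernel matrix $\V^{-1}$. Along the way we obtain a margin version of Cover's theorem that may be of separate interest (Lemmas \ref{lem:construct} and \ref{lem:minors}):
\[
\sup\Big\{\log\det\V:\ 2^{-m}\sum_\y Q_\V(\y)\le m\Big\}=\Big(\frac{\log2}2-\frac14\Big)m^2+O(m\log m).
\]

Corollary \ref{cor} uses exponentially many observations. We next allow $n$ to be much smaller than $m$, and let the data come from any distribution $\mu^*$ with
\begin{equation}\label{energy}
\mu^*(\mathcal A)\ge\delta^{s}\quad\text{for every subcube $\mathcal A$ that fixes $s$ coordinates.}
\end{equation}
Fair coins have $\delta=1/2$. An Ising model with $\max_j\sum_k|J_{jk}|\le\beta$ has $\delta=1/(1+e^{2\beta})$.

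\begin{theorem}\label{th:highdim}
Assume \eqref{energy} for some $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Let the rows of $\Y$ be drawn independently from $\mu^*$, and suppose that
\[
3\le N\le\log(1/\varepsilon)\le m^{1/3},\qquad\phi\le(me^N)^{-4},\qquad n\ge32Ne^N\log m .
\]
With probability at least $1-m^{-N}$, every $\hat\W$ satisfies
\[
\{\bar d(\hat\W)+1\}\log(1/\delta)\ge N/2-C\log N .
\]
\item[(ii)] If $\mu=\mu^*$, $m\ge3$, $\lambda\le2^{-m}\tau^2$ and $\phi\le\delta^{Cm}$, then
\[
\{\bar d(\hat\W)+1\}\log(1/\delta)\ge\Big(\frac{\log2}2-\frac14\Big)m-C\log m .
\]
\end{enumerate}
\end{theorem}

Consider the customary choice $\lambda\asymp\{(\log m)/n\}^{1/2}\to0$, with $\phi\le(\lambda/m)^4$ and $\log(\tau^2/\lambda)\le m^{1/3}$. Then $N=\log(1/\lambda)$ is eventually admissible, and for fair coins
\[
\bar d(\hat\W)\ge\Big(\frac14-o(1)\Big)\log_2\frac n{\log m}
\]
with probability tending to one. The number of false edges per node thus diverges as data accumulate.

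Finally, we fix the data. The sign rank of $\Y$ is the least rank of a real matrix $\bsb X$ with $x_{ik}y_{ik}>0$ for all $i,k$.

\begin{theorem}\label{th:signrank}
Let $\Y$ have sign rank $r$. There are $\phi_1>0$ and $B\ge1$, depending only on $\Y$ and $\ell$, such that whenever $\phi\le\phi_1$ and $\varepsilon\le1/2$,
\begin{align*}
B^{-1}\le\max\{\lambda,\phi\}\,\sigma_j(\hat\W)\le B&\qquad(j\le m-r),\\
B^{-1}\le\tau^2\sigma_j(\hat\W)\le B&\qquad(j>m-r).
\end{align*}
In particular, for the Bernoulli deviance or the Savage loss and any fixed $\lambda>0$, $\hat\W$ stays bounded as $\phi\to0$, and each of its limit points has rank exactly $m-r$.
\end{theorem}

For the quadratic loss, $\hat\W$ does not depend on $\phi$ once $\phi$ is small \citep[Theorem 1]{she2016}. Theorem \ref{th:signrank} shows what replaces this property on binary data.

\section{Conclusion}\label{sec:conc}

With a classification loss and small tuning parameters, the iGGL criterion prefers an almost complete graph for independent coins, and a dense graph for every Ising model with bounded interaction strength per node. These results concern global minimizers. They do not contradict the experiments of \cite{she2016}, which use a local algorithm and tune $\lambda$ to the true number of edges. They do show that a consistency theory in these regimes must use the initialization, and cannot rest on optimality or on the fixed-point property alone. We have not determined whether the optimal graph for fair coins is exactly complete, or whether the rate in Theorem \ref{th:highdim}(i) is sharp.

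\appendix

\section{Two Basic Lemmas}

For a margin loss, write $\V=\tau^2\W$, $\hat\V=\tau^2\hat\W$, and
\[
f(\V)=F(\W)-m\log\tau^2=\EE_\mu G_\W-\log\det\V+\lambda\tau^{-2}\|\V\|_1 .
\]
Feasibility means $\bsb 0\prec\V\preceq(\tau^2/\phi)\I$. Hence, if $v$ is an eigenvalue or a diagonal entry of a feasible $\V$,
\begin{equation}\label{pen}
v\le\phi^{-2}\qquad\text{and}\qquad\lambda\tau^{-2}v\ge\varepsilon v-1 .
\end{equation}

\begin{lemma}\label{lem:sandwich}
Let $\ell$ be a margin loss.
\begin{enumerate}
\item[(a)] For feasible $\V$, $G_\W(\y)\ge\min\{Q_\V(\y)/4,\ 2/(A\sqrt\phi)\}$.
\item[(b)] If $\V\succ\bsb0$ and $\|\V\|_2\le1/(2\varepsilon)$, then $\V$ is feasible and
\[
f(\V)\le2\EE_\mu Q_\V+2Am-\log\det\V+\varepsilon\|\V\|_1 .
\]
\item[(c)] Let $\varepsilon\le1/2$, and suppose that the smallest positive mass $\mu_{\min}$ of $\mu$ satisfies
\begin{equation}\label{notrunc}
\mu_{\min}/(A\sqrt\phi)>m\{A+2+\log(1/\phi)\}.
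\end{equation}
Then
\[
\tfrac14\EE_\mu Q_{\hat\V}-\log\det\hat\V+\lambda\tau^{-2}\|\hat\V\|_1\le f(\hat\V)\le(2A+3)m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If some $y_k\theta_k<\tau/2$ in \eqref{G}, the loss term is at least $2/(A\sqrt\phi)$. Otherwise $\x=2\bth/\tau$ is feasible in \eqref{Q}, and $\z^T\W\z\ge\bth^T\W\bth=\x^T\V\x/4$.

(b) Here $\phi\W\preceq\varepsilon\V\preceq\I/2$. Take $\bth=\tau\x$ with $\x$ optimal in \eqref{Q}. The loss term is at most $2Am$, and $\z^T\W\z=\bth^T\W(\I-\phi\W)^{-1}\bth\le2Q_\V(\y)$.

(c) By (b), $f(\hat\V)\le f(\I)\le(2A+3)m$. With \eqref{pen}, this gives $\EE_\mu G_{\hat\W}\le(2A+3)m+2m\log(1/\phi)$. By \eqref{notrunc}, $G_{\hat\W}<2/(A\sqrt\phi)$ on the support of $\mu$. Now apply (a).
\end{proof}

\begin{lemma}\label{lem:dual}
For $\V\succ\bsb0$,
\begin{equation}\label{dual}
Q_\V(\y)=\max\Big\{\frac{\|\s\|_1^2}{\s^T\V^{-1}\s}:\ \s\ne\bsb0,\ y_ks_k\ge0\text{ for all }k\Big\}.
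\end{equation}
Moreover, let $\mathcal A_k=\{\y:y_jv_{jk}\ge0\text{ for all }j\}$, a subcube that fixes $d_k+1$ coordinates. Then
\begin{equation}\label{rows}
Q_\V(\y)\ge\sum_{k=1}^m v_{kk}\,1\{\y\in\mathcal A_k\}.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{dual} is the usual duality for support vector machines. For feasible $\x$ and $\s$, we have $\|\s\|_1^2\le(\s^T\x)^2\le(\s^T\V^{-1}\s)(\x^T\V\x)$. At the optimal $\x$, the vector $\s=\V\x$ has $y_ks_k\ge0$, with $s_k=0$ unless $y_kx_k=1$. So both inequalities become equalities.

For \eqref{rows}, let $\bu$ be the indicator vector of $U=\{k:\y\in\mathcal A_k\}$, which we may assume nonempty. The vector $\s=\V\bu$ is feasible in \eqref{dual}, and $\|\s\|_1\ge\bu^T\V\bu=\s^T\V^{-1}\s$. Thus $Q_\V(\y)\ge\bu^T\V\bu$. For $j\in U$, $v_{jj}>0$ forces $y_j=1$. Hence $v_{jk}\ge0$ for $j,k\in U$, and $\bu^T\V\bu\ge\sum_{k\in U}v_{kk}$.
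\end{proof}

\section{Proof of Theorem \ref{th:isolated}}

For block diagonal $\W$, $F$ is the sum of the criteria of the blocks, each taken with its marginal distribution. Let $F_1$ be the minimum for $m=1$. Eighteen isolated nodes contribute at least $18F_1$. It therefore suffices to find, for $m=18$ and any $\mu$, a feasible $\W$ with $F(\W)<18F_1$.

By \eqref{small}, $\phi w<1$. Put $\omega=w/(1-\phi w)$, so that $1/\omega+\phi=1/w$. Since $\ell$ is nonincreasing, there is $u\ge0$ with
\begin{equation}\label{F1}
F_1=2\ell(u)/\phi+\omega u^2-\log w+\lambda w .
\end{equation}
Let $R=2^{17}/11$ and $\rho=1/1.653$. Then $\log(\rho^{18}R)>1/3$ and $1<\rho R<7300$. For $\s\in\{\pm1\}^{18}$ put
\[
\bsb H=\I+(R-1)\s\s^T/18,\qquad\W=\{(\rho\omega\bsb H)^{-1}+\phi\I\}^{-1}.
\]
This $\W$ is feasible, and in \eqref{G} we have $\z^T\W\z=\rho\omega\,\bth^T\bsb H\bth$.

Given $\y$, split the coordinates into two classes according to the sign of $s_ky_k$, and let $a\le18-a$ be their sizes. If $a=0$, take $\x=\y$, so that $\x^T\bsb H\x=18R$. If $a\ge1$, obtain $\x$ from $\y$ by multiplying the coordinates of the smaller class by $(18-a)/a$. Then $\s^T\x=0$ and $\x^T\bsb H\x=18(18-a)/a$. In both cases $y_kx_k\ge1$ for all $k$. For each $\y$, the average of $\x^T\bsb H\x/18$ over uniform $\s$ is
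\[
\frac1{11}+2^{-18}\Big\{\binom{18}9+2\sum_{a=1}^8\binom{18}a\frac{18-a}a\Big\}=1.65296\ldots<1/\rho .
\]
Taking $\bth=u\x$, we conclude that some $\s$ gives $\EE_\mu G_\W\le18\{2\ell(u)/\phi+\omega u^2\}$.

On $\s^\perp$, $\W^{-1}$ has eigenvalue $1/(\rho\omega)+\phi\le1/(\rho w)$. Along $\s$ its eigenvalue lies between $1/(\rho Rw)$ and $1/(\rho Rw)+\phi$. Hence
\[
-\log\det\W\le-18\log w-\log(\rho^{18}R)+\phi\rho Rw .
\]
Also $s_js_kw_{jk}\ge0$ for all $j,k$, so $\|\W\|_1=\s^T\W\s\le18\rho Rw$. Altogether,
\[
F(\W)-18F_1\le-1/3+7300\,w(\phi+18\lambda)<0 .
\]

For a margin loss, Lemma \ref{lem:sandwich}(c) with $m=1$ and $\mu$ a point mass gives $v/4-\log v\le2A+3$ for $v=\tau^2w$, provided $\phi$ is small and $\varepsilon\le1/2$. So $w\le C/\tau^2$, which yields \eqref{small} for a small enough $c$.

Lastly, let $\ell(t)=\gamma\log(1+e^{-t})$, $\phi\le10^{-3}$ and $\lambda\le10^{-4}$. At $w=1/\phi$ the criterion is at least $2\gamma(\log2)/\phi+\log\phi$, which exceeds the right side of \eqref{F1} evaluated at $w=u=1$. The minimizer is therefore interior, and differentiating \eqref{F1} in $u$ and in $w$ gives
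\[
\omega u=\frac\gamma{\phi(1+e^u)},\qquad\frac{u^2}{(1-\phi w)^2}=\frac1w-\lambda .
\]
The first equation gives $u>0$, and the second gives $\omega u\le\sqrt w\le\min\{1/u,\phi^{-1/2}\}$. Thus $1+e^u\ge\max\{1000u,31\}$, and in particular $u>3$. The convex function $1+e^u-1000u$ is negative at $3$ and at $9$, so $u>9$. Hence $w<1/81$ and $w(\phi+18\lambda)<3.5\times10^{-5}$.

\section{Proof of Theorem \ref{th:alg}}

Suppose that $\bsb\Xi^{[t]}=\Y$ and that $\W^{[t]}$ is $\W^{[0]}$ or $\widetilde\W$. By diagonal dominance, $0\le y_k(\W^{[t]}\y)_k\le2w^{[t]}_{kk}\le1/\phi$ for every sign vector $\y$. So all margins $y_{ik}\theta^{[t]}_{ik}$ lie in $[0,1]$, where $\nabla\bar l(\bsb\Theta)=\bsb\Theta-\Y$. It follows that $\bsb\Xi^{[t+1]}=\Y$ and $\W^{[t+1]}=\widetilde\W$. The claim follows by induction.

\section{Proofs of Theorem \ref{th:main} and Corollary \ref{cor}}

For $1\le j\le m$ define
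\[
p_j=2^{1-m}\sum_{i=0}^{j-1}\binom{m-1}i,\qquad\Lambda=\sum_{j=1}^m\log(1/p_j).
\]
The theorem of \cite{wendel1962} states that $m$ independent standard Gaussian points in $\real^j$ lie in some open half-space through the origin with probability $p_j$. Equivalently, the span of $j$ independent standard Gaussian vectors in $\real^m$ contains a strictly positive vector with probability $p_j$.

Comparing consecutive binomial coefficients gives $1\le p_{j+1}/p_j\le m/j\le m$. Stirling's formula gives, uniformly in $j$,
\begin{equation}\label{stirling}
\log(1/p_j)=m\,h(j/m)+O(\log m),\qquad\Lambda=\Big(\frac{\log2}2-\frac14\Big)m^2+O(m\log m),
\end{equation}
the last constant being $\int_0^1h$.

\begin{lemma}\label{lem:construct}
For $m\ge2$ and any $\mu$, there is a symmetric $\V$ with $\sigma_j(\V)=1/(11m^6p_j)$ for all $j$ and $\EE_\mu Q_\V\le m$.
\end{lemma}

\begin{proof}
Let $\mathcal R_j$ be the span of the first $j$ of $m$ independent standard Gaussian vectors in $\real^m$, with $\mathcal R_0=\{\bsb0\}$. Let $\bu_1,\ldots,\bu_m$ be their Gram--Schmidt basis, and put $\V_0=\sum_jp_j^{-1}\bu_j\bu_j^T$. We bound $\EE Q_{\V_0}(\y)$ for fixed $\y$. By symmetry we may take $\y=\bsb1$.

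Let $\mathcal P$ be the probability simplex and $\eta=1/(2m^3)$. Let $J$ be the least $j$ such that the Euclidean distance from $\mathcal P$ to $\mathcal R_j$ is at most $\eta$. Then $1\le J\le m$. For $\s\in\mathcal P$,
\[
\s^T\V_0^{-1}\s\ge p_J\sum_{j\ge J}(\bu_j^T\s)^2=p_J\,\mathrm{dist}(\s,\mathcal R_{J-1})^2\ge p_J\eta^2 .
\]
By \eqref{dual}, $Q_{\V_0}(\bsb1)\le4m^6/p_J$.

If $J\le j$, some $\bsb r\in\mathcal R_j$ has all $r_k\ge-\eta$ and $\bsb1^T\bsb r\ge1-\eta\sqrt m>1/2$. With
\[
\bsb T=(\I+2\eta\bsb1\bsb1^T)/(1+2\eta m),
\]
the vector $\bsb T\bsb r$ is then strictly positive. The space $\bsb T\mathcal R_j$ is spanned by $j$ independent $\mathcal N(\bsb0,\bsb T^2)$ vectors. Since $\bsb T^2\preceq\I$, their joint density is at most $(\det\bsb T)^{-j}=(1+m^{-2})^{(m-1)j}\le e$ times the standard Gaussian density. Wendel's theorem now gives $\EP(J\le j)\le ep_j$. Therefore
\[
\EE Q_{\V_0}(\y)\le4m^6\sum_{j=1}^m\EP(J=j)/p_j\le4em^7\le11m^7 .
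\]
Averaging over $\mu$, some realization has $\EE_\mu Q_{\V_0}\le11m^7$. Divide it by $11m^6$.
\end{proof}

For the converse, let $Z\subsetneq\{1,\ldots,m\}$ and $k\notin Z$, and define
\begin{equation}\label{schur}
v_{k|Z}=\frac{\det\V_{Z\cup\{k\}}}{\det\V_Z}=\min\{\bu^T\V\bu:\ u_k=1,\ u_i=0\text{ for }i\notin Z\cup\{k\}\},
\end{equation}
where $\V_Z$ is a principal submatrix and $\det\V_\emptyset=1$. Let $a_j$ be the average of $\log v_{k|Z}$ over all pairs $(Z,k)$ with $|Z|=j-1$. The second expression in \eqref{schur} shows that $a_1\ge\cdots\ge a_m$. Telescoping the first along a uniformly random ordering gives
\begin{equation}\label{chain}
\sum_{j=1}^ma_j=\log\det\V,\qquad\text{and we note that}\qquad a_1=\frac1m\sum_{k=1}^m\log v_{kk}.
\end{equation}

\begin{lemma}\label{lem:minors}
Let $\V\succ\bsb0$, $M_Z=\max_{k\notin Z}v_{k|Z}$ and $q_0=2^{-m}\sum_\y Q_\V(\y)$. Then
\begin{equation}\label{minors}
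\sum_{\y\in\{\pm1\}^m}Q_\V(\y)\ge\sum_{Z\subsetneq\{1,\ldots,m\}}M_Z .
\end{equation}
Consequently, $e^{a_j}\le2q_0/p_j$ and $\sigma_j(\V)\le2mq_0/p_j$ for all $j$.
\end{lemma}

\begin{proof}
Call $Z$ free for $\mathcal S\subseteq\{\pm1\}^m$ if $\mathcal S$ contains a subcube whose unfixed coordinates are exactly $Z$. The reverse Sauer inequality \citep{bollobas1989,bollobas1995} says that $\mathcal S$ has at most $|\mathcal S|$ free sets. We recall the induction, which is trivial for $m=0$. Let $\mathcal S_+,\mathcal S_-\subseteq\{\pm1\}^{m-1}$ be the sections of $\mathcal S$ in the last coordinate. A free set omitting $m$ is free for $\mathcal S_+\cup\mathcal S_-$. A free set containing $m$ becomes, on deleting $m$, free for $\mathcal S_+\cap\mathcal S_-$. The sizes of these two families add up to $|\mathcal S|$.

Given $Z$, choose $k$ attaining $M_Z$, let $\bu$ attain the minimum in \eqref{schur}, and put $\s=\V\bu$. Then $\s$ vanishes on $Z$, and $s_k=\bu^T\V\bu=\s^T\V^{-1}\s=M_Z$. By \eqref{dual}, $Q_\V(\y)\ge M_Z$ whenever $y_is_i\ge0$ for all $i\notin Z$. So $Z$ is free for $\{\y:Q_\V(\y)\ge t\}$ as soon as $M_Z\ge t$, and
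\[
\#\{\y:Q_\V(\y)\ge t\}\ge\#\{Z:M_Z\ge t\}.
\]
Integrating over $t>0$ proves \eqref{minors}.

Now let $i\le j$. By Jensen's inequality, the average of $M_Z$ over $|Z|=i-1$ is at least $e^{a_i}\ge e^{a_j}$. For each such $Z$, the Schur complement of $\V_Z$, padded with zeros, is positive semidefinite and differs from $\V$ by a matrix of rank $i-1$. Its largest eigenvalue is thus at least $\sigma_i(\V)$, while its trace is at most $mM_Z$. Hence $M_Z\ge\sigma_j(\V)/m$. There are at least $2^{m-1}p_j$ sets with $|Z|\le j-1$, so \eqref{minors} gives both bounds.
\end{proof}

We now prove Theorem \ref{th:main}. Its assumptions give $\varepsilon\le2^{-m}$. The matrix of Lemma \ref{lem:construct} then has $\|\V\|_2\le1/(2\varepsilon)$ and $\varepsilon\|\V\|_1\le\varepsilon m^2\|\V\|_2\le1$. By Lemma \ref{lem:sandwich}(b),
\begin{equation}\label{upper}
f(\hat\V)\le-\Lambda+Cm\log m .
\end{equation}
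This step holds for every $\mu$.

Since $\Delta\le m/2$, we have $K\le\Delta\le m$ and $\mu_{\min}\ge e^{-2m}$. So \eqref{notrunc} holds for $\phi\le e^{-Cm}$ with $C$ large. Put $q=\EE_\mu Q_{\hat\V}$. Lemma \ref{lem:sandwich}(c) and \eqref{upper} give
\begin{equation}\label{basic}
q/4+\Lambda-Cm\log m\le\log\det\hat\V .
\end{equation}
Apply Lemma \ref{lem:minors} to $\hat\V$. As $q_0\le e^Kq$, \eqref{chain} yields $\log\det\hat\V\le\Lambda+m\log(2e^Kq)$. Thus $q/4\le m\log q+CmK$. Using $m\log q\le q/8+m\log(8m)$, we get $q\le CmK$. Hence, for a constant $C_1$,
\begin{equation}\label{q0}
\log(2mq_0)\le C_1K,\qquad\log\det\hat\V=\Lambda+O(mK).
\end{equation}

Let $(b_j)$ be either of the sequences $(a_j)$ and $(\log\sigma_j(\hat\V))$. Both are nonincreasing and sum to $\log\det\hat\V$. Define the deficits
\[
e_j=C_1K+\log(1/p_j)-b_j .
\]
By Lemma \ref{lem:minors} and \eqref{q0}, $e_j\ge0$ and $\sum_je_j\le CmK$. Since $p_{j+1}\le mp_j$, we also have $e_{j+1}\ge e_j-\log m$. Let $t=\lceil\Delta/\log m\rceil\le2\Delta/\log m$. For $j\le m-\Delta$ we have $j+t-1\le m$, and so
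\[
te_j-\frac{t^2}2\log m\le\sum_{i=j}^{j+t-1}e_i\le CmK .
\]
Therefore $e_j\le C\Delta$, that is,
\begin{equation}\label{profile}
b_j=\log(1/p_j)+O(\Delta)\qquad(j\le m-\Delta).
\end{equation}
Applied to the eigenvalues and combined with \eqref{stirling}, this proves (ii).

Applied to $a_1$, \eqref{profile} gives $a_1=m\log2+O(\Delta)$. On the other hand, averaging \eqref{rows} over uniform $\y$ gives $\hat v_{kk}\le2^{d_k+1}q_0$. By \eqref{chain} and \eqref{q0},
\[
a_1\le\{\bar d(\hat\W)+1\}\log2+C_1K,
\]
which proves (i).

The minimum in (iii) is attained at the diagonal part of $\hat\W$. It equals
\[
\sum_k\log\hat w_{kk}-\log\det\hat\W=ma_1-\log\det\hat\V=m^2\log2-\Lambda+O(m\Delta),
\]
and \eqref{stirling} finishes the proof.

\medskip
For Corollary \ref{cor}, Hoeffding's inequality shows that all off-diagonal entries of $\Y^T\Y/n$ are at most $\lambda$ in absolute value, except with probability at most $m^2e^{-n\lambda^2/2}=1/m$. In that case the optimality conditions of the graphical lasso give $\widetilde\W=\I/(1+\lambda)$, and Theorem \ref{th:alg} applies. By Chernoff's bound, every $\y$ has empirical mass at least $2^{-m-1}$, except with probability at most $2^m\exp(-n2^{-m}/8)\le1/m$. Since $\lambda\le2^{-m}$, Theorem \ref{th:main}(i) with $K=\log m$ bounds the number of missing pairs by $O(m^{3/2}\log m)$. If $\sqrt m\log m>m/2$, that bound is trivial.

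\section{Proof of Theorem \ref{th:highdim}}

Write $D_k=(d_k+1)\log(1/\delta)$ for the degrees $d_k$ of $\hat\W$.

(i) Put $L=\log(1/\varepsilon)$. We first bound the optimal value from above. Partition the variables into blocks whose sizes lie in $[\lceil L^3\rceil,2\lceil L^3\rceil)$. On a block of size $b$, take the matrix of Lemma \ref{lem:construct} for the marginal distribution, with $p_j$ computed in dimension $b$. Lower its eigenvalues to $\min\{1/p_j,e^L\}/(11b^6)$, which can only decrease $Q$. The block then has spectral norm at most $1/(2\varepsilon)$ and $\ell_1$-norm at most $1/\varepsilon$.

By Hoeffding's inequality, $p_j\le e^{-L}$ when $j-1\le(b-1)/2-\sqrt{bL/2}$, hence for at least $b/2-\sqrt{bL}$ indices. Since $b\ge L^3$, the log-determinant of the block is at least
\[
L(b/2-\sqrt{bL})-b\log(11b^6)\ge b(L/2-C\log L).
\]
As $Q$ is additive over blocks, Lemma \ref{lem:sandwich}(b) gives
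\begin{equation}\label{blockupper}
f(\hat\V)\le-m(L/2-C\log L).
\end{equation}

Next consider the subcubes that fix $s$ coordinates with $s\log(1/\delta)\le N$. They have $s\le3N/2$, so there are at most $(2m+1)^{3N/2}\le m^{3N}$ of them. By Chernoff's bound, each has empirical mass below $\delta^s/2$ with probability at most $\exp(-ne^{-N}/8)\le m^{-4N}$. With probability at least $1-m^{-N}$ none does, and we work on this event.

Since $\varepsilon\ge\phi^2$, we have $\phi^{-1/4}\ge e^{L/8}$, and so $\phi^{-1/2}\ge me^{N+L/8}$. Lemma \ref{lem:sandwich}(a) and \eqref{rows} give
\[
G_{\hat\W}(\y)\ge\sum_k1\{\y\in\mathcal A_k\}\min\{\hat v_{kk}/4,\ 2e^{N+L/8}/A\}.
\]
By Hadamard's inequality and \eqref{pen}, $f(\hat\V)\ge\sum_kg_k$, where
\[
g_k=\mu(\mathcal A_k)\min\{\hat v_{kk}/4,\ 2e^{N+L/8}/A\}+\varepsilon\hat v_{kk}-1-\log\hat v_{kk}.
\]
The last three terms sum to at least $-L$. We claim that $g_k\ge-(L/N)D_k-C$. If $D_k>N$, this follows from $g_k\ge-L$. If $D_k\le N$, then $\mu(\mathcal A_k)\ge e^{-D_k}/2$. According to which term attains the minimum, either
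\[
g_k\ge e^{-D_k}\hat v_{kk}/8-1-\log\hat v_{kk}\ge-D_k-\log8,
\]
or $g_k\ge e^{L/8}/A-L\ge-C$. The claim follows because $L\ge N$. Comparing with \eqref{blockupper},
\[
\frac1m\sum_kD_k\ge\frac N2-CN\frac{\log L}L\ge\frac N2-C\log N,
\]
since $(\log x)/x$ decreases for $x\ge3$.

(ii) Here $\mu_{\min}\ge\delta^m$, so \eqref{notrunc} holds for $C$ large. Lemma \ref{lem:sandwich}(c), \eqref{rows} and Hadamard's inequality give
\[
f(\hat\V)\ge\sum_k\big(e^{-D_k}\hat v_{kk}/4-\log\hat v_{kk}\big)\ge-\sum_kD_k-m\log4 .
\]
Compare this with \eqref{upper} and use \eqref{stirling}.

\section{Proof of Theorem \ref{th:signrank}}

Let $\y_1,\ldots,\y_n$ be the rows of $\Y$. Fix a matrix $\bsb X$ of rank $r$ with $x_{ik}y_{ik}\ge1$ for all $i,k$, and let $\bsb P$ be the orthogonal projection onto its row space. For $\V=\bsb P+(\I-\bsb P)/(2\varepsilon)$ we have $\EE_\mu Q_\V\le\sum_{i,k}x_{ik}^2/n$. Lemma \ref{lem:sandwich}(b) gives
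\begin{equation}\label{srupper}
f(\hat\V)\le(m-r)\log\varepsilon+B_1,
\end{equation}
with $B_1$ depending only on $\Y$ and $\ell$.

Write $\sigma_j=\sigma_j(\hat\V)$. We claim that $\sigma_{m-r+1}\le\max_iQ_{\hat\V}(\y_i)$. Suppose not, and let $\x_i$ attain $Q_{\hat\V}(\y_i)$. The component of $\x_i$ in the span of the top $m-r+1$ eigenvectors has Euclidean norm less than one, so removing it changes no sign. The remaining vectors lie in a common space of dimension $r-1$, which contradicts the definition of $r$.

It follows that $\EE_\mu Q_{\hat\V}\ge\sum_{j>m-r}\sigma_j/(nm)$. Since $\mu_{\min}\ge1/n$, condition \eqref{notrunc} holds for all small $\phi$. We have $\|\hat\V\|_1\ge\sum_j\sigma_j$, so Lemma \ref{lem:sandwich}(c), \eqref{pen} and \eqref{srupper} give
\[
\sum_{j\le m-r}\{\varepsilon\sigma_j-\log(\varepsilon\sigma_j)\}+\sum_{j>m-r}\Big\{\frac{\sigma_j}{4nm}-\log\sigma_j\Big\}\le B_1+m .
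\]
For $a>0$, the function $x\mapsto ax-\log x$ is bounded below and diverges at $0$ and at $\infty$. Hence $\varepsilon\sigma_j$ for $j\le m-r$, and $\sigma_j$ for $j>m-r$, stay in a compact subset of $(0,\infty)$ that depends only on $\Y$ and $\ell$. As $\hat\V=\tau^2\hat\W$, these are the stated bounds. The last assertion follows because $\tau\to\infty$ for the two losses named.

\begin{thebibliography}{99}

\bibitem[Banerjee et~al.(2008)]{banerjee2008}
Banerjee, O., El~Ghaoui, L., and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.}, 9:485--516.

\bibitem[Bollob\'as et~al.(1989)]{bollobas1989}
Bollob\'as, B., Leader, I., and Radcliffe, A.~J. (1989). Reverse Kleitman inequalities. \emph{Proc. London Math. Soc.}, 58:153--168.

\bibitem[Bollob\'as and Radcliffe(1995)]{bollobas1995}
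Bollob\'as, B. and Radcliffe, A.~J. (1995). Defect Sauer results. \emph{J. Combin. Theory Ser. A}, 72:189--208.

\bibitem[Breslow and Clayton(1993)]{breslow1993}
Breslow, N.~E. and Clayton, D.~G. (1993). Approximate inference in generalized linear mixed models. \emph{J. Amer. Statist. Assoc.}, 88:9--25.

\bibitem[Breslow and Lin(1995)]{breslow1995}
Breslow, N.~E. and Lin, X. (1995). Bias correction in generalised linear mixed models with a single component of dispersion. \emph{Biometrika}, 82:81--91.

\bibitem[B\"urgisser et~al.(2010)]{burgisser2010}
B\"urgisser, P., Cucker, F., and Lotz, M. (2010). Coverage processes on spheres and condition numbers for linear programming. \emph{Ann. Probab.}, 38:570--604.

\bibitem[Cover(1965)]{cover1965}
Cover, T.~M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 14:326--334.

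\bibitem[Fan et~al.(2017)]{fan2017}
Fan, J., Liu, H., Ning, Y., and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. \emph{J. R. Stat. Soc. Ser. B}, 79:405--421.

\bibitem[Fazel et~al.(2003)]{fazel2003}
Fazel, M., Hindi, H., and Boyd, S. (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In \emph{Proc. American Control Conference}.

\bibitem[Friedman et~al.(2008)]{friedman2008}
Friedman, J., Hastie, T., and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9:432--441.

\bibitem[H\"ofling and Tibshirani(2009)]{hofling2009}
H\"ofling, H. and Tibshirani, R. (2009). Estimation of sparse binary pairwise Markov networks using pseudo-likelihoods. \emph{J. Mach. Learn. Res.}, 10:883--906.

\bibitem[Lee and Nelder(1996)]{lee1996}
Lee, Y. and Nelder, J.~A. (1996). Hierarchical generalized linear models. \emph{J. R. Stat. Soc. Ser. B}, 58:619--678.

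\bibitem[Little and Rubin(1983)]{little1983}
Little, R. J.~A. and Rubin, D.~B. (1983). On jointly estimating parameters and missing data by maximizing the complete-data likelihood. \emph{Amer. Statist.}, 37:218--220.

\bibitem[Loh and Wainwright(2013)]{loh2013}
Loh, P.-L. and Wainwright, M.~J. (2013). Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses. \emph{Ann. Statist.}, 41:3022--3049.

\bibitem[Paturi and Simon(1986)]{paturi1986}
Paturi, R. and Simon, J. (1986). Probabilistic communication complexity. \emph{J. Comput. System Sci.}, 33:106--123.

\bibitem[Ravikumar et~al.(2010)]{ravikumar2010}
Ravikumar, P., Wainwright, M.~J., and Lafferty, J.~D. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann. Statist.}, 38:1287--1319.

\bibitem[Rosset et~al.(2003)]{rosset2003}
Rosset, S., Zhu, J., and Hastie, T. (2003). Margin maximizing loss functions. In \emph{Advances in Neural Information Processing Systems 16}.

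\bibitem[She et~al.(2016)]{she2016}
She, Y., Tang, S., and Zhang, Q. (2016). Indirect Gaussian graph learning beyond Gaussianity. arXiv:1610.02590.

\bibitem[Wendel(1962)]{wendel1962}
Wendel, J.~G. (1962). A problem in geometric probability. \emph{Math. Scand.}, 11:109--111.

\end{thebibliography}

\end{document}
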